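# Polylogarithmic weight precision suffices for slow latent dynamics in fixed-size RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent neural network (RNN) that holds a continuous value, integrates an input, or waits for $T$ neuronal time constants is expected to need weights tuned to within $1/T$ or better. Such fine-tuning underlies the critical learning rates $T^{-4}$ and $T^{-2}$ of the slow-point and limit-cycle toy models. We prove that it is not forced by the latent mechanism. Take any input-driven latent system with a polynomial vector field, and slow it down by a large factor $T$. A continuous-time tanh RNN reproduces its bounded trajectories under smooth slow inputs, for time $T$ and with error $O(1/\log T)$. The size and recurrent weights of this RNN are bounded independently of $T$, and its readout weights are at most $\log T$. The guarantee survives **every static perturbation of size $(\log T)^{-31}$ of all parameters**, provided that neural noise stays below a fixed power of $1/T$. For a timing task, both tolerances are optimal up to their exponents. The proof introduces an *echo* mechanism, which repeatedly passes a memory through the same imperfect synapses so that their errors cancel.

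## 1 Introduction

Short-term memory requires slow dynamics to be built from fast neurons. Gated architectures do this with a learnable timescale (Hochreiter & Schmidhuber, 1997; Tallec & Ollivier, 2018). A firing-rate network has a fixed time constant, and its usual recourse is to balance the leak with recurrent feedback. A mismatch of size $\rho$ then corrupts the memory in a time of order $1/\rho$ (Seung, 1996).

Kurtkaya et al. (2025), building on Dinc et al. (2025), connected this difficulty to learning. For delay and response periods of length $T$, their slow-point model works on a parameter interval of width $\asymp T^{-2}$, and their limit-cycle model on one of width $\asymp T^{-1}$. Up to constants, the critical learning rates are the squares of these widths. The two exponents give a phase diagram of mechanisms, which the authors also found in trained RNNs. They left open whether higher-dimensional dynamics can be more efficient, and suggested gating as a way around the power law.

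This raises three questions. **Q1:** Must a fixed-size RNN without gates be tuned to a power of $1/T$ to compute on timescale $T$? **Q2:** Does each latent mechanism have its own unavoidable exponent? **Q3:** What precision does a long delay actually require?

Our contributions are as follows. (i) We show that any polynomial latent system can be slowed by a large factor $T$ in a fixed-size, low-noise tanh RNN with weight tolerance $(\log T)^{-31}$ (Theorem 1). This covers analog working memory and the integration of smooth slow inputs. (ii) We identify the mechanism responsible (Section 3.2). (iii) We deduce that slow points and limit cycles admit the same polylogarithmic tolerance, and the same polylogarithmic stable learning rate on a loss averaged over weight jitter (Corollary 2). (iv) For a timing task, we prove converses for weight precision and neural noise (Theorem 3).

## 2 Background

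We measure time in units of the neuronal time constant and study

$$\dot r=-r+\tanh(Wr+W^{\rm in}u(t)+b)+\xi(t),\qquad \hat o=W^{\rm out}r,\qquad r(-1)=r^0. \tag{1}$$

Here $r\in\mathbb R^N$, and $\xi$ is arbitrary bounded measurable noise. The parameter vector is $\theta=(W,W^{\rm in},b,W^{\rm out},r^0)\in\mathbb R^P$. We write $|\cdot|$ for the largest absolute entry.

*Tasks.* Fix a polynomial map $G:\mathbb R^K\times\mathbb R^{K'}\to\mathbb R^K$. A trial consists of a cue $c\in[-1,1]^K$ and a signal $U:[0,1]\to[-1,1]^{K'}$. The input is $u=(c,0)$ on $[-1,0)$ and $u=(0,U(t/T))$ on $[0,T]$. The target solves

$$T\dot\kappa=G(\kappa,U(t/T)),\qquad \kappa(0)=c. \tag{2}$$

The trial is *$(\ell,H)$-admissible* if $|\kappa|\le1$ on $[0,T]$ and $U$ has $\ell$ continuous derivatives, all bounded by $H$.

*Earlier approaches to fine-tuning.* Robustness can be gained from many bistable units (Koulakov et al., 2002), long feedforward chains (Goldman, 2009), strong derivative feedback (Lim & Goldman, 2013), or multiplicative gates (Can & Krishnamurthy, 2021). Each uses growing size, growing coupling, or a different architecture. Park et al. (2023) proposed storing memories in oscillator phases. These stay neutral under perturbation, although a frequency error still accumulates in a fixed readout.

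For perturbed continuous attractors, Ságodi et al. (2024) bound the memory error by time multiplied by perturbation size; Mo (2026) gives related perturbation bounds. Wang et al. (2024) show, under decaying-memory hypotheses, that stable approximation with weight tolerance $\rho$ forces memory to decay at rate at least $\rho$. Their argument uses convergence of the hidden state to an equilibrium, whereas our networks oscillate throughout the trial.

*Borrowed ideas.* We use exponentially accurate averaging (Neishtadt, 1984) and the exponential contraction and regrowth familiar from delayed bifurcations (Neishtadt, 1987). Clocked simulation of maps by flows appears in Branicky (1995), and the synthesis of polynomials from a smooth activation in Mhaskar (1996). Cancelling static errors by reversal or exchange is the principle of spin echo (Hahn, 1950) and dynamic element matching (van de Plassche, 1976). The difficulty here is that the circuit performing the exchange is itself perturbed and densely coupled to the memory.

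## 3 Results

### 3.1 Slow latent dynamics with polylogarithmic tolerance

Our main result answers **Q1**.

**Theorem 1.** *For every polynomial $G$ there are constants $N,\ell,C$ with the following property. For every $H$ and all sufficiently large $T$, there is a parameter vector $\theta_T$ for an $N$-neuron network (1) such that:*

*(a) $|W|,|W^{\rm in}|,|b|\le C$, $|r^0|<1$, and $|W^{\rm out}|\le\log T$.*

*(b) For every $\theta$ with $|\theta-\theta_T|\le(\log T)^{-31}$, every noise with $|\xi|\le T^{-C}$, and every $(\ell,H)$-admissible trial,*

$$\sup_{0\le t\le T}|\hat o(t)-\kappa(t)|\le \frac{C'}{\log T}, \tag{3}$$

*where $C'$ depends only on $G$ and $H$.*

The perturbation may be adversarial. It need not preserve rank, sparsity or symmetry, and the readout is not recalibrated. We have not optimized the exponent 31.

*Analog memory.* With $G=0$, the network holds a continuous cue. With $G(\kappa,U)=U$, it is a neural integrator. The error tends to zero at fixed $N$, so the network is not rounding the cue to a fixed set of states. In terms of the tolerance $\rho$, the guaranteed lifetime is $\exp(\rho^{-1/31})$, compared with $1/\rho$ for a mistuned line attractor.

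### 3.2 The echo mechanism

*An exchange cancels multiplicative errors.* Store a value in the ratio of two variables, and repeatedly apply

$$(A,B)\mapsto g\cdot(\gamma_1B,\ \gamma_2A).$$

The common gain $g$ regulates the amplitude, and $\gamma_1,\gamma_2$ are unknown. Two steps restore $A/B$ exactly. For this to help, weight errors must act multiplicatively, and they must act equally on even and odd steps.

*Oscillations make errors multiplicative.* Each variable is carried by an oscillatory mode with its own frequency. Averaging removes additive errors and linear cross-talk, up to an exponentially small remainder. A clock keeps the modes at exponentially small amplitudes, which suppresses nonlinear cross-talk. It selects a multiplication by briefly raising two modes and lowering a third.

*A symmetric readout hides the parity.* A signal large enough to be read also feeds back through the perturbed weights. If it differed between even and odd steps, it would spoil the cancellation. We therefore expose only products $f_nf_{n-1}$ of consecutive readings, which are constant whenever the readings have period two.

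The accumulated drift is then bounded by the *total variation* of the errors over the trial, which we show is small. An exponentially weak coupling supplies the desired flow $G$.

### 3.3 Consequences for mechanistic phases

The saddle-node and limit-cycle normal forms are both polynomial. Theorem 1 gives their bounded trajectories the same tolerance, which answers **Q2**. Replacing $G$ by a constant multiple covers any fixed number of passage times or periods.

The theorem also covers delayed responses in a window $(s_1T,s_2T)$, for fixed $0<s_1<s_2\le1$. With $s=t/T$ and a cue channel $c_k\in\{0,1\}$, the function $c_k\,s(s_1+s_2-s)$ is a coordinate of a polynomial system (2). It exceeds $s_1s_2$ exactly when that cue was given and $s\in(s_1,s_2)$. The thresholded output is thus wrong on an $O(1/\log T)$ fraction of the trial, with or without a post-reaction period.

**Corollary 2.** *Let $\mathcal L_T(\theta)\in[0,1]$ be a measurable loss that is $O(1/\log T)$ on the parameter cube of Theorem 1. Let $\bar{\mathcal L}_T$ be its average over independent Gaussian parameter jitter of standard deviation $(\log T)^{-32}$. For large $T$:*

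*(a) Gradient descent on $\bar{\mathcal L}_T$, started within $\frac12(\log T)^{-31}$ of $\theta_T$ with any learning rate $\alpha\le(\log T)^{-64}$, keeps $\bar{\mathcal L}_T=O(1/\log T)$ at every iteration.*

*(b) A uniform draw from $[-2\log T,2\log T]^P$ lies in the cube with probability $(2\log^{32}T)^{-P}$. Random search therefore reaches loss $O(1/\log T)$ in an expected number of draws polylogarithmic in $T$.*

The two toy models tolerate jitter only of order $T^{-2}$ and $T^{-1}$. For them, the argument behind (a) gives the rates $T^{-4}$ and $T^{-2}$.

### 3.4 The precision that is necessary

To answer **Q3**, consider the ramp task $K=1$, $G\equiv1$, $c=0$, $U=0$. A network *solves* it if $|\hat o(t)-t/T|\le1/5$ on $[0,T]$.

**Theorem 3.** *(a) Suppose that for each $T=2^k$ with $n<k\le2n$, some cube of half-width $\rho$ inside $[-B,B]^P$ consists of noise-free solutions. Then $B/\rho\ge n^{1/P}$.*

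*(b) Let $T\ge2$ be an integer. If a network with $|r^0|\le1$ solves the task for every noise with $|\xi|\le\xi_0$, then*

$$\xi_0\le4(2+N|W|)\,(2/T)^{1/N}.$$

Thus, at fixed size and with bounded recurrent weights, timing all large delays up to $T$ takes $\Theta(\log\log T)$ bits of precision per parameter. Against worst-case noise, it takes $\Theta(\log T)$ bits of precision in the activity.

## 4 Discussion

*Is gating needed to avoid power-law fine-tuning?* It is not when noise is low. A fixed-size rate network can produce a timescale exponential in a power of its weight precision.

*Do scaling exponents identify a mechanism?* They depend on how the mechanism is implemented. The same slow-point flow has tolerance $T^{-2}$ in its normal form and polylogarithmic tolerance in an echo network. The power laws measured by Kurtkaya et al. (2025) should therefore be attributed to the implementations that training finds at the delays tested.

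*Concluding remarks.* Theorem 1 is asymptotic, and its constants are far outside the range of those experiments. It concerns continuous time, and its timing error $O(T/\log T)$ is too large for response windows of fixed length. We do not bound the gradient of the unaveraged loss, or show that gradient descent finds an echo network from a standard initialization. Whether a small network can learn the mechanism remains open.

# Methods

Let $R$ be a large parameter, and set

$$\eta=e^{-\nu R},\qquad T=2\pi R^{19}/\eta,$$

where $\nu>0$ is a constant fixed in S2. Every large $T$ has this form, with $R\asymp\log T$. Constants in $O(\cdot)$, and constants named $C$, depend only on $G$ and $H$.

We write a program (S1), execute it with a flow (S2), bound the drift of the perturbed flow (S3), and realize that flow in an RNN (S4).

## S1 A register program

### S1.1 The update rule

For $y=(y_0,\dots,y_K)$, define

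$$\tilde G(y,U)=\big(0,\ y_0\,G(y_0y_1,\dots,y_0y_K,U)\big).$$

This polynomial is odd in $y$, and $\tilde G((1,\kappa),U)=(0,G(\kappa,U))$.

The state variables are $A_k,B_k$ for $0\le k\le K$, and $\tilde f_{km},w_{km}$ for $1\le k\le K$, $0\le m\le8$. One cycle computes

$$\begin{aligned}
g_k&=2-A_k-B_k,& f_{km}&=m+(A_0-B_0)(A_k-B_k),\\
A_k^+&=g_kB_k-\tfrac\eta2\tilde G_k(A-B,U),&\tilde f_{km}^+&=f_{km},\\
B_k^+&=g_kA_k+\tfrac\eta2\tilde G_k(A-B,U),&w_{km}^+&=f_{km}\tilde f_{km}.
\end{aligned}\tag{S1}$$

It also adds $(2\pi/R)\sum_m\beta_m|w_{km}|^4$ to a leaky output variable $o_k$. The real constants $\beta_m$ satisfy $\sum_{m=0}^8\beta_m(m+X)^8=X$. They exist because these nine polynomials form a basis in degree at most eight.

### S1.2 Instructions

Fix a large integer $L$ and put $D=16L$. We use complex registers $\zeta_j$, for $j\in\{1,\dots,8L\}\cup\{D\}$, and write $\zeta_{-j}=\bar\zeta_j$. There are four instructions.

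- **Rest** does nothing.
- **Damp**$(j)$ multiplies $\zeta_j$ by $\eta$. To *erase* a register is to damp it twice.
- **Gate**$(j,j';\beta)$ adds $\beta\zeta_j\zeta_{j'}$ to register $j+j'$. We require $j/j',j'/j\notin\{-2,-3\}$, so in particular the target is not an operand. The coefficient $\beta$ is a nonzero constant (1 if omitted) or a coordinate of $U$.
- **Show**$(k;\beta)$ adds $(2\pi/R)\beta|\zeta_D|^2$ to $o_k$. It is used only when register $D/2$ has just been erased.

Register 1 holds a reference $x\approx1$. The state variables occupy some of the *data registers* $3L<j\le4L$. The program is as follows, with each target erased before a new value is written to it.

1. Erase all registers except the reference and the state variables.
2. Use the gates $(1,j-1)$ to put $x^j$ in register $j$, for $2\le j\le L$. Use $(L,L)$ and $(2L,2L)$ to put $x^{4L}$ in register $4L$. These values play the role of the constant 1.
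3. For each $k,m$, copy $w_{km}$ to register $4L-1$. Apply the gates $(4L-1,4L)$, $(8L-1,1)$ and $(8L,8L)$, which put $w_{km}^2$ in register $D$. Erase register $8L$ and apply Show$(k;\beta_m)$.
4. Evaluate (S1), computing each $g_k$ and $f_{km}$ **only once**. Copy the new values into the state registers.
5. Erase register 1, and apply $(3,-2;\frac72)$ and $(4,-3;-\frac52)$. End with Rest.

These steps need only the stated instructions. Up to powers of $x$, the gate $(j,j'-j;\beta)$ adds $\beta$ times data register $j$ to data register $j'$, which gives copies and sums. To multiply, copy the factors to $4L-1$ and $4L-2$, then apply $(4L-1,4L-2)$ and $(8L-3,-4L)$. Multiplication by $\eta$ is a damp. Each coordinate of $U$ is loaded from register $4L$ into a data register that no other gate writes.

For large $L$, all these gates are allowed and there are enough data registers. The program and its length $J$ depend only on $G$.

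## S2 A flow that executes the program

### S2.1 Depth profiles

Place instruction $i$ at clock phase $\vartheta_i=2\pi i/J$, so that the final Rest is at phase $0$. Its *window* is $|\vartheta-\vartheta_i|\le\pi/J$. The Fejér kernels

$$\psi_i(\vartheta)=\frac{\sin^2(J(\vartheta-\vartheta_i)/2)}{J^2\sin^2((\vartheta-\vartheta_i)/2)}$$

are nonnegative trigonometric polynomials with sum 1. The zeros of $\psi_i$ are double zeros at the other nodes, and $\psi_i\ge4/\pi^2>2/5$ on window $i$.

Give register $j$ the depth $h_j^{(i)}=3/2$ at node $i$, with two exceptions. At a gate, the operands have depth 1 and the target has depth 2. At a show, register $D$ has depth 0.

On $(0,2\pi)$, let $\varphi$ be $\vartheta/2\pi$ minus a trigonometric polynomial matching its value and derivative at $\vartheta_1,\dots,\vartheta_{J-1}$. Its periodic extension jumps by $-1$ at $0$, and $\varphi/\psi_J$ is bounded. Fix $0<\nu\le1/12$ with $\nu|\varphi|\le\psi_J/10$, and define

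$$h_j(\vartheta)=\sum_i\psi_i(\vartheta)h_j^{(i)}+\nu\sum_{i:\ {\rm Damp}(j)}\varphi(\vartheta-\vartheta_i).$$

Absorb each term of the second sum into the depth at its own node. Then $h(\vartheta)$ is a convex combination of node depths with weights $\psi_i(\vartheta)$, where the depths at damp nodes now lie in $[1.4,1.6]$. In particular, $0\le h_j\le2$. Away from the jumps, $h_j'$ agrees with a trigonometric polynomial.

### S2.2 The flow and its perturbations

The latent state $z$ consists of a clock $\omega\in\mathbb C$, the output $o\in\mathbb R^K$, and one amplitude $z_j\in\mathbb C$ per register, with $z_{-j}=\bar z_j$. Extend $\psi_i$ and $h_j'$ from the unit circle to real polynomials in $\operatorname{Re}\omega$ and $\operatorname{Im}\omega$. In the slow time $s=R^{-19}t$, define $F_R(z,U)$ by

$$\begin{aligned}
\frac{d\omega}{ds}&=\mathrm i\omega+R^2(1-|\omega|^2)\omega,\\
\frac{dz_j}{ds}&=\big[\tfrac32R^3(1-|\omega|^2)-Rh_j'(\omega)\big]z_j+\sqrt R\sum_{i:\ \text{gate into }j}C_i\beta^{(i)}\psi_i(\omega)\,z_{j_i}z_{j_i'},\\
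\frac{do_k}{ds}&=-\frac{o_k}R+\frac{2\pi}{\sqrt R}\sum_{i:\ \text{show into }k}C_i\beta^{(i)}\psi_i(\omega)\,|z_D|^2 .
\end{aligned}\tag{S2}$$

Here $j_i,j_i',\beta^{(i)}$ are the arguments of instruction $i$. The constants $C_i$ are specified in S2.3.

To treat the input as part of the state, put $U_j=(R^{-30}T)^{-j}U^{(j)}(t/T)$ and $\mathbf U=(U_0,\dots,U_{\ell-1})$. Then $dU_j/dt=R^{-30}U_{j+1}$. Fix $\ell>10/\nu$, so that $|U_\ell|\le e^{-5R}$ for large $R$. To complete the last cycle, extend $U$ slightly past 1 by its Taylor polynomial, and extend the noise by zero.

Give $z_j$ *charge* $j$, and give $\omega,o,\mathbf U$ charge 0. A vector field *conserves charge* if every monomial in the equation of a variable has the charge of that variable. The field $F_R$ does so.

For a power series, let $\|E\|_\sigma=\sum_{\mathbf k}|E_{\mathbf k}|\sigma^{\deg\mathbf k}$, treating $z_j$ and $z_{-j}$ as independent. We analyze

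$$\frac{d}{ds}(z,\mathbf U)=(F_R(z,U_0),0)+E(z,\mathbf U)+O(e^{-4R}),\tag{S3}$$

where $E$ is **time-independent, conserves charge, and satisfies $\|E\|_\sigma=O(R^{-10})$**. The last term may depend arbitrarily on time. The radius $\sigma$ is a constant much larger than all values met by the program in S3.

Write $\omega=e^{\lambda+\mathrm i\vartheta}$ and $\varrho=R^5\lambda$. Define the register values by

$$z_j=\zeta_j\exp\big(-R[h_j(\vartheta)-\tfrac32\lambda]\big).\tag{S4}$$

The clock satisfies

$$d\vartheta/ds=1+O(R^{-10}),\qquad d\lambda/ds=R^2(1-e^{2\lambda})+O(R^{-10}).$$

Hence (S4) cancels the square bracket in (S2) up to $O(R|\lambda|+R^{-9})$. At a damp node, the jump of $h_j$ multiplies $\zeta_j$ by exactly $\eta$.

### S2.3 Which interactions survive

Consider a monomial in the equation of a variable of charge $j_0\ge0$, and set $h_0=0$. Apart from variables of charge zero, it is a product $z_{j_1}\cdots z_{j_l}$ with $j_1+\dots+j_l=j_0$. Call it *plain* if $l\le1$. A plain term in a register equation is proportional to that register. A plain term in any other equation contains no register.

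For $l\ge2$, the substitution (S4) multiplies the coefficient by a power of $e^{3R\lambda/2}$ of order at most $l$, and by $e^{-R\mu(\vartheta)}$, where

$$\mu=h_{|j_1|}+\dots+h_{|j_l|}-h_{j_0}.$$

Evaluate $\mu$ on the depths at each node.

- *Rest or damp.* Here $\mu\ge2.8-1.6>1/2$.
- *Gate $(j,j')$.* Here $\mu$ is a nonnegative multiple of $1/2$. It vanishes only if $l=2$, $j_0=j+j'$ and $j_1,j_2\in\{\pm j,\pm j'\}$. Since the ratio $-3$ is excluded, the product must be $z_jz_{j'}$.
- *Show.* Let $l'$ count the factors other than $z_{\pm D}$. If $j_0\in\{0,D\}$, then $\mu=\frac32l'$. Otherwise $l'\ge1$ and $\mu=\frac32(l'-1)$. When $l'=1$, the remaining factor has index congruent to $j_0$ modulo $D$. That index equals $j_0$, unless $j_0=D/2$ and it equals $-D/2$.

At a show, $\mu$ therefore vanishes only for plain terms multiplied by powers of $|z_D|^2$, and for terms proportional to $\bar z_{D/2}$ in the equation of $z_{D/2}$.

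Every node value of $\mu$ is either 0 or at least $1/2$. By the convex combination in S2.1, $\mu\ge0$ everywhere. If its value at node $i$ is nonzero, then $\mu\ge1/5$ throughout window $i$, and we call the monomial *inactive* there.

Let $\mu_i$ be the exponent of the monomial of a gate or show $i$. It is smooth on window $i$, vanishes at $\vartheta_i$, and satisfies $\mu_i\ge\psi_J$ because of the Rest node. Thus $\vartheta_i$ is its only zero in the window, and $\mu_i''(\vartheta_i)>0$. Set $C_i=\sqrt{\mu_i''(\vartheta_i)/2\pi}$.

### S2.4 One instruction

Let $v=(\varrho,o,\mathbf U)$, augmented by $|\zeta_D|^2$ in a show window. Write $O_1(a)$ for a function of $v$ whose size and Lipschitz constant are $O(a)$. It may depend on $E$ and on the clock phase, but it is the same in every cycle. A *multiplier* is a constant $1+O(1/R)$ plus a term $O_1(R^{-3})$.

**Lemma S1.** *Suppose that $|\varrho|\le1$ and that $o,\mathbf U,\zeta$ are bounded at the start of a window. Up to additive errors $O(\eta^2)$, the window acts as follows.*

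*(a) It executes its instruction on the registers, with every term multiplied by a multiplier. This includes the values of idle registers. For a gate that loads an input, we claim only that its coefficient is correct to $O(1/R)$.*

*(b) It maps $\varrho$ to $O_1(R^{-3})$, $\mathbf U$ to $\mathbf U+O_1(R^{-3})$, and $o$ to $(1-\frac{2\pi}{JR})o+O_1(R^{-2})$, plus the prescribed increment if the instruction is a show.*

*Within the window, $o$ changes by $O(1/R)$ and the registers stay bounded.*

*Proof.* Use $\vartheta$ as time. While $|\varrho|\le1$, we have $e^{3R\lambda/2}=1+O_1(R^{-4})$. The inactive terms sum to $O(R^Ce^{-R/5})$, by the bound on $\|E\|_\sigma$. The last term of (S3) contributes $O(R^Ce^{-2R})$, because $h_j\le2$. Both are $O(\eta^2)$. In a show window, $\zeta_{D/2}$ starts at $O(\eta^2)$ and all its remaining terms are proportional to it or its conjugate, so it stays $O(\eta^2)$.

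Discarding these errors leaves

$$\begin{aligned}
\frac{d\varrho}{d\vartheta}&=-2R^2\varrho+O_1(R^{-3}),\qquad \frac{d\mathbf U}{d\vartheta}=O_1(R^{-3}),\\
\frac{do}{d\vartheta}&=-\frac oR+\frac{2\pi}R\mathcal K(\vartheta)|\zeta_D|^2+O_1(R^{-3}),\\
\frac{d\zeta_{j_0}}{d\vartheta}&=O_1(R^{-3})\,\zeta_{j_0}+\big(\mathcal K(\vartheta)+O_1(R^{-3})\big)\zeta_j\zeta_{j'} .
\end{aligned}$$

The source for $o$ occurs only in a show, and the quadratic source only for the target of a gate. The kernel $\mathcal K$ is $\sqrt R\,e^{-R\mu_i}$ times the sum of $C_{i'}\beta^{(i')}\psi_{i'}$ over instructions sharing that monomial and target. Laplace's method gives

$$\int|\mathcal K|=O(1),\qquad \int\mathcal K=\beta^{(i)}+O(1/R).$$

For an output coordinate that the show does not select, the second integral is $O(1/R)$. For an input gate, $\beta^{(i)}$ varies by only $O(R^{-3})$ during the window.

The only large coefficient besides $\mathcal K$ is dissipative, and it preserves $|\varrho|\le1$. The quadratic source does not involve its own target. Gronwall's inequality therefore shows that solutions stay bounded, and that discarded errors and initial differences are amplified by $O(1)$.

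The equations for $v$ are closed, so $v(\vartheta)$ is an $O(1)$-Lipschitz function of its initial value. Integrating them gives (b). Given $v(\vartheta)$, the idle registers solve scalar linear equations, and variation of constants gives the target. This proves (a). ∎

## S3 The echo estimate

Put $c_0=1$. We use the following initial state, which is affine in the cue:

$$\omega=e,\quad o=c,\quad z_1=1,\quad (A_k,B_k)=\Big(\frac{1+c_k}2,\frac{1-c_k}2\Big),\quad \tilde f_{km}=m+c_k.\tag{S5}$$

The last two equations specify the amplitudes $z_j$ of the corresponding registers. All other amplitudes are zero.

**Lemma S2.** *In an admissible trial, every solution of (S3) starting within $O(R^{-15})$ of (S5) stays bounded and satisfies $o(t)=\kappa(t)+O(1/R)$ on $[0,T]$.*

*Proof.* **Step 1: start-up.** For $0\le s\le R^{-3/2}$, the clock equations give

$$|\lambda|\le2e^{-R^2s}+O(R^{-12}),\qquad \lambda\le1+O(R^{-10}),\qquad \vartheta=O(R^{-3/2}).$$

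Since $h_j=3/2+O(\vartheta^2)$, the scale factors in (S4) agree up to a factor $1+O(R^{-2})$. They start at $1+O(R^{-14})$ and stay below 2.

Each monomial in a register equation contains a register. Hence $d\zeta/ds=O(R|\lambda|+\sqrt R)$, and $\zeta$ changes by $O(1/R)$ on this interval. At its end, $\varrho=O(R^{-7})$. The equations in Lemma S1 then apply to the remainder of the Rest window. The first cycle thus begins with $\varrho=O(R^{-3})$, and with $\zeta$ and $o$ within $O(1/R)$ of their values in (S5).

Let $t_n$ be the starting time of cycle $n\ge0$, and write $\kappa_n=\kappa(t_n)$. Then

$$t_0=O(\eta T),\qquad t_{n+1}-t_n=\eta T(1+O(R^{-10})),$$

so there are $O(1/\eta)$ cycles. The rotations $\zeta_j\mapsto e^{\mathrm ij\phi}\zeta_j$ commute with the window maps. At the start of each cycle, we rotate so that $\zeta_1=x_n>0$.

**Step 2: one cycle.** From now on, subscripts $n$ denote cycles, and we suppress coordinate indices. Put $S=A+B$ and $y=(A-B)/S$ coordinatewise. These may be complex. Suppose that $t_{n_1}\le T$ and that, for $n\le n_1$,

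$$|x_n-1|,\ \ |S_n-1|,\ \ |(-1)^ny_n-(1,\kappa_n)|,\ \ |o_n-\kappa_n|\ \le R^{-1/2}.\tag{S6}$$

This holds for $n_1=0$. All other registers are erased or recomputed from these variables and the input within two cycles, so they are bounded. We will improve (S6) to $O(1/R)$, uniformly in $n_1$.

Call $p=(\varrho,x,o,\mathbf U,w)$ the *public state*. Each shown value is $w_{km}^2$ times multipliers and a power of $x$. By induction over the windows, the vector $v$ in every window of cycle $n$ is therefore an $O(1)$-Lipschitz function of $p_n$, up to $O(\eta^2)$. Consequently, **every multiplier is a fixed $O(R^{-3})$-Lipschitz function of $p_n$ alone**, up to $O(\eta^2)$.

The reference obeys

$$x^+=\big|\tfrac72\gamma x^5-\tfrac52\gamma'x^7\big|+O(\eta^2),$$

where $\gamma,\gamma'$ are products of multipliers and their conjugates. The polynomial $\frac72x^5-\frac52x^7$ has value 1 and slope 0 at $x=1$. Hence $x_n=1+O(1/R)$.

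On this range, call a function of $p$ a *factor* if it is $1+O(1/R)$, is $O(1)$-Lipschitz in $x$, and is $O(R^{-3})$-Lipschitz in the other public variables. Multipliers, powers of $x$, the phases of the final rotation, and their products are all factors. Lemma S1 now gives

$$\begin{aligned}
A^+&=\gamma_1gB-\tfrac\eta2\tilde G(A-B,U_0)+O(\eta/R),\qquad g=2\gamma_3-\gamma_4A-\gamma_5B,\\
B^+&=\gamma_2gA+\tfrac\eta2\tilde G(A-B,U_0)+O(\eta/R),\\
\tilde f^+&=\gamma_6f+O(\eta^2),\qquad w^+=\gamma_7f\tilde f+O(\eta^2).
\end{aligned}\tag{S7}$$

Here the $\gamma_i$ are factors, and $f$ is its polynomial in (S1) with each monomial multiplied by a factor. The same $g$ occurs twice, and so does the same $f$, because each was computed once. Let $\Gamma_n$ list the values of all these factors at $p_n$.

Adding the first two equations gives $S^+=S(2-S)+O(1/R)$, so $S_n=1+O(1/R)$. In the ratio $y^+$, the gain $g$ cancels from the leading term:

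$$y^+=\mathcal M_a(y)-\eta\tilde G(y,U_0)+O(\eta/R),\qquad \mathcal M_a(y)=\frac{a-y}{1-ay},\quad a=\frac{\gamma_1-\gamma_2}{\gamma_1+\gamma_2}.$$

The map $\mathcal M_a$ is its own inverse. Since $a=O(1/R)$, it is within $O(1/R)$ of $y\mapsto-y$ in $C^1$ on bounded sets. Applying the update twice, and using that $\tilde G$ is odd, yields

$$y_{n+2}=y_n+2\eta\,\tilde G\big(y_n,U(t_n/T)\big)+O\big(|\Gamma_{n+1}-\Gamma_n|+\eta/R\big).\tag{S8}$$

**Step 3: total variation.** For a sequence $X_0,\dots,X_{n_1}$, put

$$\operatorname{Var}X=\sum|X_{n+1}-X_n|,\qquad \operatorname{Var}_2X=\sum|X_{n+2}-X_n|.$$

Summing (S8) gives $\operatorname{Var}_2y\le C(1+\operatorname{Var}\Gamma)$. By (S7), $S^+$ equals, up to $O(\eta)$, a polynomial in $(S,y,\Gamma)$ whose $S$-derivative is $O(1/R)$. Therefore

$$\operatorname{Var}_2S\le\tfrac12\operatorname{Var}_2S+C(1+\operatorname{Var}_2y+\operatorname{Var}\Gamma).$$

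Since $f$ is a polynomial in $(S,y,\Gamma)$, it follows that $\operatorname{Var}_2f\le C(1+\operatorname{Var}\Gamma)$.

For $n\ge1$, we have $w_{n+1}=\gamma_{7,n}\gamma_{6,n-1}f_nf_{n-1}+O(\eta^2)$. The identity

$$f_{n+1}f_n-f_nf_{n-1}=f_n(f_{n+1}-f_{n-1})$$

bounds the one-step variation of $w$ by the two-step variation of $f$. Hence

$$\operatorname{Var}w\le C(1+\operatorname{Var}\Gamma).\tag{S9}$$

For the reverse bound, subtract consecutive updates of $(\varrho,x)$ and of $o$. Their first increments are $O(1/R)$, and the additive errors sum to $O(\eta)$. Lemma S1(b) and the reference update give

$$\begin{aligned}
\operatorname{Var}(\varrho,x)&\le C/R+\tfrac12\operatorname{Var}(\varrho,x)+CR^{-3}\operatorname{Var}(o,\mathbf U,w),\\
\operatorname{Var}o&\le C/R+(1-1/R)\operatorname{Var}o+CR^{-1}\operatorname{Var}(\varrho,x,\mathbf U,w).
\end{aligned}$$

Admissibility gives $\operatorname{Var}\mathbf U=O(1)$. Solving the two inequalities, we find

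$$\operatorname{Var}o\le C(1+\operatorname{Var}w),\qquad \operatorname{Var}(\varrho,x)\le C/R+CR^{-3}\operatorname{Var}w.$$

The Lipschitz bounds on factors then give $\operatorname{Var}\Gamma\le C/R+CR^{-3}\operatorname{Var}w$. Together with (S9), this proves, for large $R$,

$$\operatorname{Var}\Gamma=O(1/R).\tag{S10}$$

**Step 4: tracking.** By (S10), the errors in (S8) sum to $O(1/R)$. By (2), the sequence $(1,\kappa_n)$ satisfies the same recursion with error $O(\eta/R)$ per step. The discrete Gronwall inequality over $O(1/\eta)$ steps gives $y_n=(1,\kappa_n)+O(1/R)$ for even $n$. The odd steps follow from $y_{n+1}=-y_n+O(1/R)$.

Thus $f_{km}=m+\kappa_k+O(1/R)$ in every cycle, and $w_{km}=(m+\kappa_k)^2+O(1/R)$ from cycle 1 onward. By the choice of $\beta_m$,

$$o_{n+1}=(1-2\pi/R)\,o_n+(2\pi/R)\,\kappa_n+O(R^{-2})\qquad(n\ge1).$$

Cycle 0 changes $o$ by $O(1/R)$, and $\kappa_{n+1}-\kappa_n=O(\eta)$. Therefore $o_n=\kappa_n+O(1/R)$.

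All four quantities in (S6) are now $O(1/R)$, uniformly in $n_1$. One further cycle leaves them $O(1/R)$, so (S6) extends to the next cycle. Induction covers the trial. Within a cycle, $o$ changes by $O(1/R)$, which completes the proof. ∎

## S4 Realization in a tanh network

The field $F_R$ vanishes at the origin and has coefficients $O(R^3)$. Fix a bound $d\ge16$ on its degree, and put

$$F=R^{-4}F_R,\qquad\varepsilon=R^{-15},\qquad\delta=\varepsilon^{1/d}.$$

Let $\Omega$ be the real linear map that multiplies $z_j$ by $\mathrm ij$ and annihilates $\omega$ and $o$.

**Lemma S3.** *There is a network $\theta_T$ of size independent of $R$, with $W,W^{\rm in},b=O(1)$, $|r^0|<1$ and $W^{\rm out}=O(1/\delta)$, for which the following holds when $R$ is large. If $|\theta-\theta_T|\le\delta\varepsilon^2$ and $|\xi|\le e^{-5R}$, the network has latent coordinates that start within $O(\varepsilon)$ of (S5). While they are bounded by $\sigma/2$, they satisfy (S3), and $\hat o=o+O(\varepsilon)$.*

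*Proof.* **Step 1: the weights.** Choose $b_0$ at which the derivatives of $\tanh$ of orders $0,\dots,2d$ are all nonzero. As $m$ varies, the degree-$2d$ Taylor polynomials of $X\mapsto\tanh(b_0+m\cdot X)$ span all polynomials of degree at most $2d$. Indeed, a linear functional annihilating all of them annihilates every monomial, by comparing coefficients in $m$.

Choose a basis of $N$ such polynomials in $X=(z,U_0)$, and let the rows of $(M,M')$ be the corresponding vectors $m$. There is a matrix $V$ such that $V\tanh(b_0\mathbf 1+Mz+M'U_0)$ has Taylor polynomial

$$(I+\Omega)z+\delta\varepsilon F(z/\delta,U_0/\delta).$$

These coefficients are bounded, so $V=O(1)$. With $\bar r=\tanh(b_0)\mathbf 1$, we also have $V\bar r=0$. Set

$$W=MV,\quad b=b_0\mathbf 1,\quad W^{\rm in}=\delta\,(MM'',\,M'),\quad r^0=\bar r+\delta\tanh'(b_0)Mz^*,$$

and let $W^{\rm out}$ consist of the $o$-rows of $V/\delta$. The fixed matrix $M''$ and vector $z^*$ are chosen next.

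For a perturbed network, keep the nominal $V$, and define $\tilde r=(r-\bar r)/\delta$ and $z=V\tilde r$. Then $\hat o=o+O(\delta\varepsilon^2)$. During the cue period,

$$z(-1)=(I+\Omega)z^*+O(\varepsilon),\qquad\dot z=\Omega z+(I+\Omega)M''c+O(\varepsilon).$$

The matrix $I+\Omega$ is invertible. So is $\int_0^1e^{\Omega t}dt$, because no nonzero integer is a multiple of $2\pi$. We can therefore choose $z^*$ and $M''$ so that $z(0)$ is within $O(\varepsilon)$ of (S5).

**Step 2: the remaining directions.** Put

$$\Phi(z,U_0)=\frac{\tanh(b_0\mathbf 1+\delta Mz+\delta M'U_0)-\bar r}{\delta}.$$

For $t\ge0$, apart from noise,

$$\dot{\tilde r}=-\tilde r+\Phi(z,U_0)+O(\varepsilon^2),\qquad\dot z=\Omega z+\varepsilon F(z,U_0)+O(\varepsilon^2).$$

The error terms comprise the parameter perturbation, divided by $\delta$, and the Taylor remainder $O(\delta^{2d})$. They are time-independent analytic functions of $(z,\tilde r,U_0)$, and the bounds hold on any fixed polydisc once $R$ is large. We regard $z$ and $\tilde r$ as independent variables; the network trajectory solves this enlarged system.

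The function $\bar\Phi(z,U_0)=\int_0^\infty e^{-t}\Phi(e^{-\Omega t}z,U_0)\,dt$ satisfies $\bar\Phi+(\partial_z\bar\Phi)\,\Omega z=\Phi$. Hence $q=\tilde r-\bar\Phi$ obeys $\dot q=-q+O(\varepsilon)$. In particular, $|q(t)|\le|q(0)|+1$ while $z$ stays bounded. The bound on $q(0)$ does not depend on $\sigma$, so we may assume $|q|\le\sigma/2$.

For $X=(z,\mathbf U,q)$, we have obtained

$$\dot X=\Lambda X+\mathcal P(X)+O(e^{-5R}/\delta),\qquad\Lambda=\Omega\oplus0\oplus(-I),\qquad\|\mathcal P\|_{\sigma+2}=O(\varepsilon).$$

The last term contains the noise and $U_\ell$. The $(z,\mathbf U)$-component of $\mathcal P$ is $(\varepsilon F,0)+O(\varepsilon^2)$.

**Step 3: averaging.** In complex coordinates, the operator $\chi\mapsto(\partial\chi)\Lambda X-\Lambda\chi$ is diagonal on monomial vector fields. Its eigenvalues are Gaussian integers, so the nonzero ones have modulus at least 1. Let $\langle\cdot\rangle$ denote the projection onto its kernel.

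Start with $\mathcal A_0=\langle\mathcal P\rangle$ and $\mathcal Q_0=\mathcal P-\mathcal A_0$. Given the field $\Lambda X+\mathcal A_j+\mathcal Q_j$, solve

$$(\partial\chi_j)\Lambda X-\Lambda\chi_j=\mathcal Q_j-\langle\mathcal Q_j\rangle,\qquad\langle\chi_j\rangle=0.$$

Then $\|\chi_j\|\le\|\mathcal Q_j\|$. The substitution $X=Y+\chi_j(Y)$ gives a field of the same form, with $\mathcal A_{j+1}=\mathcal A_j+\langle\mathcal Q_j\rangle$ and

$$\mathcal Q_{j+1}=(I+\partial\chi_j)^{-1}\big[(\mathcal A_j+\mathcal Q_j)\circ({\rm id}+\chi_j)-(\mathcal A_j+\mathcal Q_j)-(\partial\chi_j)\mathcal A_{j+1}\big].$$

Perform $\lceil R\rceil$ steps, reducing the radius by $1/\lceil R\rceil$ each time. The norm is submultiplicative and satisfies the Cauchy estimate $\|\partial_ig\|_{\sigma'-\Delta}\le\|g\|_{\sigma'}/\Delta$. By induction, on the successive radii,

$$\|\mathcal A_j\|=O(\varepsilon),\qquad\|\mathcal Q_{j+1}\|\le CR\varepsilon\|\mathcal Q_j\|\le e^{-5}\|\mathcal Q_j\|.$$

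On radius $\sigma+1$, the final remainder is therefore $O(e^{-5R})$, and $\mathcal A=\langle\mathcal P\rangle+O(R\varepsilon^2)$. The composite substitution is within $O(\varepsilon)$ of the identity. By Cauchy's estimate, so is its derivative on radius $\sigma$, and it is invertible on the region in use. Every step commutes with complex conjugation, so the substitution is real.

The substitution leaves $\mathbf U$ unchanged. Indeed, the $\mathbf U$-component of $\mathcal P$ depends only on $\mathbf U$ and already lies in the kernel. By induction, all $\chi_j$ and $\mathcal Q_j$ have zero $\mathbf U$-component.

Finally, consider a monomial in the $(z,\mathbf U)$-component of $\mathcal A$. The real part of its eigenvalue vanishes, so it contains no $q$. The imaginary part vanishes, so it conserves charge. This component is therefore unchanged when we pass to the rotating coordinates $e^{-\Omega t}z$, which removes $\Omega z$ and fixes $o$.

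Since $\langle F\rangle=F$, rescaling time by $s=\varepsilon R^{-4}t=R^{-19}t$ gives (S3), with $\|E\|_\sigma=O(R^5\varepsilon)=O(R^{-10})$ and remainder $O(e^{-4R})$. ∎

## S5 Proofs of the main statements

*Proof of Theorem 1.* Choose $\sigma$ larger than twice the bound in Lemma S2, which for large $R$ depends only on the program. Lemmas S2 and S3 then apply throughout the trial and give $|\hat o-\kappa|=O(1/R)=O(1/\log T)$. Since $d\ge16$ and $R\le\nu^{-1}\log T$, for large $T$ we have

$$\delta\varepsilon^2\ge R^{-30-15/16}\ge(\log T)^{-31},\qquad|W^{\rm out}|=O(R^{15/16})\le\log T,\qquad e^{-5R}\ge T^{-5/\nu}.$$

The quantities $N,\ell,\nu$ and the weight bounds were fixed using $G$ alone. ∎

*Proof of Corollary 2.* Put $\varsigma=(\log T)^{-32}$, and let $Z$ be a standard Gaussian vector. From the stated starting region, jitter leaves the cube with probability at most $2Pe^{-\log^2T/8}$. The initial averaged loss is therefore $O(1/\log T)$. For a Euclidean unit vector $v$,

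$$\big|v^\top\nabla^2\bar{\mathcal L}_T(\theta)\,v\big|=\varsigma^{-2}\big|\mathbb E\big[\mathcal L_T(\theta+\varsigma Z)\,((v\cdot Z)^2-1)\big]\big|\le\varsigma^{-2}.$$

So a gradient step with $\alpha\le\varsigma^2$ cannot increase $\bar{\mathcal L}_T$, which proves (a). Part (b) is the ratio of the volumes of the two cubes. ∎

*Proof of Theorem 3.* (a) The input is zero, so the output does not depend on the trial length. A solution for $T$ has $\hat o(T)\ge4/5$, whereas a solution for $T'\ge2T$ has $\hat o(T)\le7/10$. The $n$ cubes are thus disjoint, and $n\rho^P\le B^P$.

(b) The noise-free trajectory $r(t)$ stays in $[-1,1]^N$. Partition this set into $k^N$ cells of side $2/k$, where $k=\lfloor(T/2)^{1/N}\rfloor$. Start with $t_0=0$. Given $t_j<T$, let $t_j'$ be the last integer time before $T$ at which $r$ lies in the cell of $r(t_j)$, and put $t_{j+1}=t_j'+1$. No cell is used twice, so the sequence reaches $T$ within $k^N\le T/2$ steps.

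Concatenate the paths

$$s\mapsto r(t_j'+s)+(1-s)\big(r(t_j)-r(t_j')\big),\qquad0\le s\le1.$$

The vector field is $(1+N|W|)$-Lipschitz. Hence the concatenated path solves (1) with noise at most

$$(2+N|W|)\,\frac2k\le4(2+N|W|)(2/T)^{1/N}.$$

It reaches $r(T)$, where the output is at least $4/5$, at a time when the target is at most $1/2$. The network therefore fails the task under this noise. ∎
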